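# A Complexity Dichotomy for Least-Cost Influence with Equal Influence on Networks with Few Node Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-cost influence problem (LCIP) asks for the cheapest incentives that make a prescribed fraction of a social network adopt a product. Günneç, Raghavan, and Zhang gave fast algorithms and a totally unimodular formulation for trees, assuming full adoption and equal influence from the neighbors of each node. We determine how far such results extend, still under equal influence, when nodes fall into a fixed number of types and adjacency depends only on type. We show that (i) the LCIP is strongly NP-complete for every connected pattern of three or more distinct types, even if all influence factors are within a factor $1+\varepsilon$ of one another; (ii) with two types it has a totally unimodular formulation of cubic size for every adoption rate; and (iii) it is strongly NP-complete on complete bipartite graphs with pendant leaves. Thus the problem is hard on two overlapping cliques and on complete tripartite graphs, while one minimum cut solves it on complete bipartite graphs. We also classify its complexity on every class defined by one forbidden induced subgraph.

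**Keywords:** social networks • partial incentives • complexity dichotomy • neighborhood diversity • total unimodularity

## 1. Introduction

A marketer often knows a social network only at the level of customer segments. On a two-sided platform, every buyer responds to the number of participating sellers, and every seller to the number of buyers. In a pair of overlapping communities, each person observes one community or both. Such networks are dense, but they are described by a graph with two or three vertices. Individuals still differ in how reluctant they are and in how strongly they react to others.

Günneç et al. (2020a) studied how to tailor incentives to these differences. They showed that the problem is hard in general and efficiently solvable on trees with equal influence and full adoption. It is natural to hope that tractability survives when each vertex of a small tree stands for a whole segment. We show that it already fails for a path on three vertices whose segments are cliques, and we identify exactly the segment patterns for which it survives.

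### 1.1. Problem Definition

Let $G=(V,E)$ be an undirected graph with $n$ nodes. Node $i$ has a threshold $b_i\ge0$ and an influence factor $d_i>0$. Given payments $p_i\ge0$, all nodes start inactive, and node $i$ becomes permanently active once
$$p_i+d_i\cdot(\text{number of active neighbors of }i)\ge b_i .$$
The LCIP minimizes $\sum_i p_i$ subject to at least $\alpha n$ nodes eventually becoming active. This is the *equal influence* model: $d_i$ depends on the node being influenced, but not on the neighbor. We use this model throughout. We write $\tau_i=b_i/d_i$ and $x^+=\max\{x,0\}$.

A *type graph* $H$ is a graph on $\{1,\dots,k\}$ in which loops are allowed. Let $A$ be its adjacency matrix, with $A_{cc}=1$ if type $c$ has a loop. In an *$H$-network*, every node has a given type, and distinct nodes of types $c$ and $c'$ are adjacent exactly when $A_{cc'}=1$. Each type therefore induces a clique or an independent set, possibly empty.

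Types with equal rows in $A$ can be merged without changing the class of networks. We call $H$ *reduced* if all its rows are distinct.

### 1.2. Related Literature

The closest work is Günneç et al. (2020a). Besides a greedy algorithm and a dynamic program, they gave a totally unimodular (TU) formulation for trees with $\alpha=1$. They also showed that unequal influence makes the problem hard on stars. Günneç et al. (2020b) built a branch-and-cut method on the TU formulation, and Chen et al. (2022) described the convex hull for the same tree case.

When all influence factors equal one, Cordasco et al. (2015) solved the problem on trees and complete graphs. In that setting, Ehard and Rautenbach (2019) proved hardness on chordal and planar graphs. They also gave polynomial algorithms for bounded treewidth and for interval graphs with bounded thresholds. Their hardness proofs, like the full-adoption reduction of Günneç et al. (2020a), attach private gadgets to nodes and so use an unbounded number of types. Como et al. (2026) reformulated the problem over node orderings and solved several unweighted examples, including complete graphs. We use their reformulation and the conservation law they record for undirected graphs.

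The least number of types needed to describe a graph is its *neighborhood diversity* (Lampis 2012). Dvořák et al. (2022) showed that target set selection, in which a node is either seeded or not, is W[1]-hard in this parameter. Their reduction needs a growing number of types. To our knowledge, neither NP-hardness of the equal influence LCIP for a fixed number of types nor a polynomial algorithm for complete bipartite graphs was known.

We borrow three further ideas. Our reduction routes edges through three stacks, as in three-page book embeddings of subdivisions (Bernhart and Kainen 1979, Dujmović and Wood 2005). It uses the effect of double subdivision on independent sets (Poljak 1974). Our formulation expands monotone two-variable inequalities into a closure problem (Picard 1976, Hochbaum and Naor 1994).

### 1.3. Our Contributions

Fix a reduced type graph $H$. We prove that the LCIP on $H$-networks is polynomially solvable if every component of $H$ has at most two types, and strongly NP-complete otherwise.

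Section 2 proves the lower bound, which holds for every fixed rational $\alpha\in(0,1]$. It implies hardness on threshold graphs, unit interval graphs, cographs, and bipartite chain graphs. That section also proves hardness, with $\alpha=1$, on complete bipartite graphs with pendant leaves.

Section 3 gives a TU formulation with $O(n^3)$ variables and constraints for two types and arbitrary $\alpha$. It also shows that the problem is polynomial when both the number of types and the number of distinct influence factors are fixed. The hardness on $H$-networks therefore comes from node-dependent influence factors, the feature that distinguishes the model of Günneç et al. from that of Cordasco et al.

## 2. Problem Complexity

Table 1 summarizes the results.

**Table 1.** Complexity of the LCIP with Equal Influence

| Networks | Adoption rate | Complexity | Source |
|---|---|---|---|
| Trees | $\alpha=1$ | P, TU formulation | Günneç et al. (2020a) |
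| At most two types | any $\alpha$ | P, TU formulation | Theorem 3 |
| Any connected reduced $H$ with at least three types | fixed $\alpha\in(0,1]$ | Strongly NP-complete | Theorem 1 |
| Complete bipartite with pendant leaves | $\alpha=1$ | Strongly NP-complete | Theorem 2 |

In the decision version, the data are integers and we ask whether a given budget suffices. An integer payment vector is a certificate, so the problem is in NP.

**Theorem 1.** *Let $H$ be a reduced type graph having a component with at least three types. Fix rational $\alpha\in(0,1]$ and $\varepsilon>0$. The LCIP with equal influence is strongly NP-complete on $H$-networks, even if every $\tau_i$ is an integer and $\max_i d_i\le(1+\varepsilon)\min_i d_i$.*

We first express the LCIP as an ordering problem. We then show that a nonsingular type matrix lets us fix the ordering up to prescribed local choices. Finally, we use those choices to encode a hard scheduling problem.

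### 2.1. Lists and Loads

Let $\alpha=1$. A *list* is an ordering of $V$, to be thought of as an activation order read backward. The *load* $y_i$ of node $i$ is the number of its neighbors that precede it in the list. Every list satisfies $\sum_i y_i=|E|$. With $\delta_i=\deg(i)-\tau_i$, the optimal cost is
$$\min_{\text{lists}}\ \sum_{i\in V} d_i\,(y_i-\delta_i)^+ . \tag{1}$$
Indeed, the payments in (1) activate the nodes from the end of the list to its beginning. Conversely, given feasible payments, list the nodes by decreasing activation time. Node $i$ was helped by at most $\deg(i)-y_i$ neighbors, so it was paid at least its term in (1).

**Claim 1.** *Let $0\le\delta_i\le\deg(i)$, $w_i\ge0$, and $W>B\ge0$ be integers. Set $d_i=W+w_i$ and $b_i=d_i(\deg(i)-\delta_i)$. The optimal cost is at most $W(|E|-\sum_i\delta_i)+B$ if and only if some list satisfies*
$$y_i\ge\delta_i\ \ \text{for all } i,\qquad \sum_i w_i(y_i-\delta_i)\le B. \tag{2}$$

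*Proof.* Because $\sum_i y_i=|E|$, the cost of a list equals
$$W\Big(|E|-\sum_i\delta_i\Big)+W\sum_i(\delta_i-y_i)^+ +\sum_i w_i(y_i-\delta_i)^+ .$$
The middle term is either zero or larger than $B$. □

### 2.2. Forcing the Order

**Claim 2.** *A type graph as in Theorem 1 has a connected induced subgraph on three or four types whose adjacency matrix is nonsingular.*

*Proof.* Restrict $H$ to a component with at least three types. It remains reduced. Suppose the claim fails, and write $\ell_c=A_{cc}$.

An induced path $u,v,w$ has determinant $\ell_u\ell_v\ell_w-\ell_u-\ell_w$, which vanishes only if $\ell_u=\ell_w=0$. So a looped type is never an end of such a path. By connectivity, it is adjacent to every type. Since $H$ is reduced, at most one type has a loop.

A triangle has determinant $\ell_u\ell_v\ell_w-\ell_u-\ell_v-\ell_w+2$, which is nonzero when at most one loop is present. So $H$ has no triangle. If a looped type existed, the other types would be pairwise nonadjacent and have equal rows. Hence there are no loops.

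A loopless induced path on four types has determinant one, so there is no such path either. A connected triangle-free graph without an induced four-vertex path is complete bipartite. Since $H$ has at least three types, two of its rows are equal, a contradiction. □

Now let $H$ be any connected type graph with $k\ge2$ types and nonsingular $A$. Let $S_1,\dots,S_J$ be sets of types, and put $q=\sum_j|S_j|$. Let $z^j$ be the sum of the incidence vectors of $S_1,\dots,S_j$, with $z^0=0$. Choose an integer $M>q$, and put $R=2k+1$.

The *frame* is the $H$-network with the following nodes:

- $q$ *free nodes*, of which $z^J_c$ have type $c$;
- a *block* $Q(j,r,c)$ of $M$ nodes of type $c$, for each $0\le j\le J$, $1\le r\le R$, and $1\le c\le k$.

*Checkpoint* $j$ consists of the blocks $Q(j,r,c)$ in lexicographic order, each with a fixed internal order. A *standard list* has the form
$$\text{checkpoint }0,\ \text{period }1,\ \text{checkpoint }1,\ \dots,\ \text{period }J,\ \text{checkpoint }J,$$
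where period $j$ contains one free node of each type in $S_j$. The choice of these nodes and their order within the period are arbitrary.

Call two distinct blocks *adjacent* if their nodes are adjacent. Let $\beta_Q$ count the blocks adjacent to $Q$ that precede it lexicographically. In every standard list, node number $u\in\{0,\dots,M-1\}$ of $Q=Q(j,r,c)$ has load
$$M\beta_Q+(Az^j)_c+A_{cc}u. \tag{3}$$
We call this its *target load*.

Put $D_c=\sum_{c'}A_{cc'}\ge1$ and
$$\theta_c(j)=MRD_c\,j+(Az^{j-1})_c. \tag{4}$$
In a standard list, a free node of type $c$ in period $j$ has load $\theta_c(j)$ plus the number of its neighbors preceding it within that period. This load lies between $MRD_cj$ and $MRD_cj+q$.

**Claim 3.** *If a list of the frame gives every block node its target load, then some standard list gives every node the same load as that list.*

*Proof.* We proceed in four steps.

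*Step 1: no neighbor interrupts a block.* Let $v$ and $v'$ be the first and last nodes of a block of type $c$ in the given list. Then $y_{v'}-y_v$ equals $A_{cc}(M-1)$ plus the number of outside neighbors of the block lying between $v$ and $v'$. By (3), $y_{v'}-y_v\le A_{cc}(M-1)$, so there is no such neighbor. In particular, of two adjacent blocks, one lies entirely before the other.

*Step 2: adjacent blocks are in lexicographic order.* Suppose $\beta'_Q$ adjacent blocks and $\phi_Q$ free neighbors precede $Q=Q(j,r,c)$. The first node of $Q$ has the smallest load in $Q$, so
$$M\beta'_Q+\phi_Q=M\beta_Q+(Az^j)_c .$$
Both $\phi_Q$ and $(Az^j)_c$ lie in $[0,q]$, and $M>q$. Hence
$$\beta'_Q=\beta_Q,\qquad \phi_Q=(Az^j)_c. \tag{5}$$
The list and the lexicographic order thus orient the adjacency graph of the blocks with the same indegrees. The edges on which they disagree form a subgraph of an acyclic digraph in which every indegree equals the outdegree. Such a subgraph has no edges.

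*Step 3: the periods can be recovered.* Let $\mu_j$ be the first node of $Q(j,k+1,1)$. For any type $c$, there is a walk in $H$ from $1$ to $c$ of some length $1\le\ell\le k$. Apply Step 2 along this walk, changing the second block index by one at each step. It shows that $Q(j,k+1-\ell,c)$ precedes $\mu_j$ and $Q(j,k+1+\ell,c)$ follows it. By (5), each of these two blocks is preceded by exactly $(Az^j)_c$ free neighbors.

Let $\hat z$ count, by type, the free nodes preceding $\mu_j$. We have shown that $(A\hat z)_c=(Az^j)_c$ for every $c$. Since $A$ is nonsingular, $\hat z=z^j$.

Moreover, $\mu_{j-1}$ precedes $\mu_j$, because $Q(j,1,c')$ lies between them for any type $c'$ adjacent to $1$. The free nodes between $\mu_{j-1}$ and $\mu_j$ therefore consist of one node of each type in $S_j$. Use them, in their given order, as period $j$ of a standard list.

*Step 4: the loads agree.* Consider the free neighbors of $Q(j,r,c)$ in list order. Those preceding the block and those preceding $\mu_j$ are initial segments of the same length $(Az^j)_c$, so they coincide. Every edge incident to a free node is therefore oriented the same way in both lists. Block nodes have their target loads in both. □

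### 2.3. A Three-Machine Scheduling Problem

There are machines $1,2,3$ and periods $1,\dots,J$. Period $j$ has a set $T_j$ of at most two machines, each of which has one *slot* in that period. The period is *shared* if $|T_j|=2$.

Each machine has as many jobs as slots. Job $i$ has an integer weight $\omega_i\ge0$ and a release period $\rho_i$. Some jobs are *strict*. A strict job is released in a shared period in which its machine has a slot.

A *schedule* awards every shared period to one of its two machines and assigns the jobs of each machine bijectively to its slots. The period $C_i$ of job $i$ must satisfy $C_i\ge\rho_i$. A strict job may have $C_i=\rho_i$ only if that period is awarded to its machine. Given an integer $Z\ge0$, we ask whether some schedule has
$$\sum_i\omega_i(C_i-\rho_i)\le Z.$$

**Claim 4.** *This scheduling problem is strongly NP-hard.*

*Proof.* We reduce from independent set on a graph $\Gamma$ with $m\ge1$ edges and no isolated vertices. Write $\operatorname{ind}(\Gamma)$ for its independence number, and put $L=3m$.

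*Slots.* We create slots from left to right and partition them into *groups*, each on one machine. A *link* at period $s$ joins two groups on different machines. It gives both groups a slot in period $s$ and a slot in period $s+1$, and it reserves period $s+2$.

Each group also has one *final slot*. There are two kinds of groups:

- A *hub* represents a vertex of $\Gamma$. Its final slot comes $2L$ periods after its last link.
- A *token* has two links $s_1<s_2$ and its final slot in period $s_2+2$. It carries a label naming an end of an edge of $\Gamma$.

We maintain one stack per machine. A token is pushed at its first link and popped at its second. A *move* from machine $c$ to machine $c'$ is a link between the top token on $c$ and a new token on $c'$ with the same label.

First, treat the vertices $v$ of $\Gamma$ in turn. Create a hub on machine 1. For each edge end at $v$, link the hub to a new token on machine 2 with that label, spacing these links three periods apart. Resume the construction after the final slot of the hub.

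Next, treat the edges $e$ in turn. At the start of each round, all pending tokens are on stack 2.

1. Make moves from 2 to 3 until an end of $e$ has been moved. Move that end from 3 to 1.
2. Make moves from 2 to 3 until the other end of $e$ is on top of stack 2.
3. Link the top tokens of stacks 1 and 2, popping both.
4. Move everything on stack 3 back to stack 2.

This uses $O(m^2)$ periods. It also has the following nesting property. For two groups on the same machine, either their time spans are disjoint, or the one that starts later lies between two consecutive slots of the other. For tokens this follows from the stack discipline. The span of a hub meets no other span on machine 1.

Let $\Gamma'$ have the groups as vertices and the links as edges. Every label is moved an even number of times, so it is carried by an odd number of tokens. Thus $\Gamma'$ arises from $\Gamma$ by subdividing every edge an even number of times. Subdividing an edge twice increases the independence number by exactly one (Poljak 1974). If there are $N$ tokens, then
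$$\operatorname{ind}(\Gamma')=\operatorname{ind}(\Gamma)+N/2. \tag{6}$$

*Jobs.* Put $\Delta_g=1$ for a hub $g$ and $\Delta_g=L$ for a token $g$. For every token with links $s_1<s_2$, give the *other* group $g'$ at link $s_1$ the bonus $\lambda_{g',s_1}=L(s_2-s_1)$. This is well defined, since a link creates at most one token. All remaining bonuses are zero. Let $\Lambda=L(J+1)+1$, which exceeds every $\Delta_g+\lambda_{g,s}$.

A group $g$ with links $s_1<\dots<s_r$ has $2r+1$ slots. With $\kappa_g=\Lambda s_1$, give it the following $2r+1$ jobs:

- one *light* job of weight $\kappa_g$, released at $s_1$;
- for each link $s$, a strict job of weight $\kappa_g+\Delta_g+\lambda_{g,s}$, released at $s$;
- for each link $s$, a *filler* job of weight $\kappa_g+\Delta_g$, released at $s+1$.

Light and filler jobs are not strict.

*The best schedule for fixed awards.* Say that $g$ *wins* its link $s$ if period $s$ is awarded to its machine, and let $x_{g,s}\in\{0,1\}$ indicate this. Awards of other periods have no effect.

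Once the awards are fixed, each job is eligible for a final segment of its machine's slots. Consider the rule that runs a heaviest eligible waiting job in each slot. If the rule fills every slot, it is optimal. Indeed, at the first slot where another schedule differs, we can exchange the job run there with the job chosen by the rule. This preserves feasibility and does not increase the cost.

We show by induction over time that the rule fills each group's slots with its own jobs. At a slot of $g$, finished groups have no waiting jobs, and groups that have not started have no released jobs. By nesting, every other group on the machine started before $g$, so all its jobs are lighter than all jobs of $g$. It therefore suffices to follow the jobs of $g$.

At each link $s$ of $g$, exactly one nonstrict job of $g$ is waiting. Call it the *carry*. Initially it is the light job. With suitable tie-breaking, the rule acts as follows.

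- If $g$ wins $s$, the strict job runs at $s$, the new filler runs at $s+1$, and the carry stays.
- If $g$ loses $s$, the carry runs at $s$, the strict job runs at $s+1$, and the new filler becomes the carry.

The last carry runs in the final slot. This completes the induction.

Let $t_g$ be the period in which the light job runs. It is the first link that $g$ loses, or the final slot if $g$ wins all its links. Every job of $g$ has weight $\kappa_g+\Delta_g$, apart from the deficit $\Delta_g$ of the light job and the bonuses. So the cost of $g$ is a constant independent of the awards, minus
$$\Delta_g(t_g-s_1)+\sum_s\lambda_{g,s}x_{g,s}. \tag{7}$$

*Counting winners.* For a token, the first term of (7) equals
$$L(s_2-s_1)\,x_{g,s_1}+2L\,x_{g,s_1}x_{g,s_2}.$$
Its linear part and the bonus term of the other group at $s_1$ add up to the constant $L(s_2-s_1)$.

For a hub of degree $r$, the first term of (7) is a number in $[0,3(r-1)]$, plus $2L$ if the hub wins all its links. These numbers sum over all hubs to less than $6m=2L$.

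The least cost for the given awards is therefore
$$C_0-2L\nu-\eta,\qquad 0\le\eta<2L,$$
where $C_0$ is an efficiently computable constant and $\nu$ is the number of groups that win all their links. Those groups form an independent set of $\Gamma'$. Conversely, the members of any independent set can be awarded all their links.

By (6), $\operatorname{ind}(\Gamma)\ge t$ if and only if some schedule costs at most $Z=C_0-2L(t+N/2)$. If $Z<0$, we output a fixed no-instance. All numbers are polynomially bounded. □

### 2.4. Completing the Reduction

*Proof of Theorem 1.* First let $\alpha=1$. Types may be left empty, so by Claim 2 we may assume that $H$ is connected, $k\in\{3,4\}$, and $A$ is nonsingular. Number the types so that $A_{12}=A_{23}=1$.

Take an instance of the scheduling problem. Call period $j$ *relayed* if $T_j=\{1,3\}$ and $A_{13}=0$. Put $S_j=\{1,2,3\}$ for relayed periods and $S_j=T_j$ otherwise. Build the frame with
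$$M=(q+1)\Big(1+\sum_i\omega_i\Big),$$
and put $B=12M(RZ+1)$.

The free nodes are one node per job, whose type is the job's machine, and one *relay* of type 2 per relayed period. Define $\delta$ and $w$ as follows.

| Node | $\delta$ | $w$ |
|---|---|---|
| Block node | its target load | $B+1$ |
| Relay of period $j$ | $\theta_2(j)+1$ | $B+1$ |
| Nonstrict job $i$ on machine $c$ | $\theta_c(\rho_i)$ | $12\omega_i/D_c$ |
| Strict job $i$ on machine $c$ | $\theta_c(\rho_i)+1$ | $12\omega_i/D_c$ |

The weights are integers because $D_c\le4$. Every $\delta$ is at most the node's degree; for free nodes this is ensured by the last checkpoint. We show that (2) is feasible exactly when the scheduling instance is a yes-instance.

In a list satisfying (2), all block nodes and relays have $y_i=\delta_i$. By Claim 3, we may take the list to be standard. The load ranges of different periods are separated, by (4) and $MRD_c>q+1$. Hence a relay has $y_i=\delta_i$ exactly when it occupies the middle position of its own period. Call a standard list *proper* if all relays do so.

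In a proper list, job nodes occupy the slots of their machines. Let $C_i$ be the period of job node $i$. In a shared period, the later job node is preceded within that period by exactly one neighbor, namely the other job node or the relay. The earlier job node is preceded by none. Award the period to the machine of the later node. Proper lists then correspond to arbitrary choices of awards and bijective assignments.

Under this correspondence, $y_i\ge\delta_i$ holds when $C_i>\rho_i$ and fails when $C_i<\rho_i$. When $C_i=\rho_i$, it holds exactly if the job is nonstrict or its machine receives the award. So the inequalities $y_i\ge\delta_i$ are precisely the scheduling rules.

For a job of type $c$, the number $y_i-\delta_i$ differs from $MRD_c(C_i-\rho_i)$ by at most $q+1$. Every proper list therefore satisfies
$$\sum_{i\in V} w_i(y_i-\delta_i)=12MR\sum_{\text{jobs }i}\omega_i(C_i-\rho_i)+\zeta,\qquad |\zeta|<12M .$$
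Since $R\ge2$, this is at most $B$ if and only if $\sum_i\omega_i(C_i-\rho_i)\le Z$. This proves the equivalence.

Apply Claim 1 with $W=B+1+\lceil\max_i w_i/\varepsilon\rceil$. All influence factors lie in $[W,(1+\varepsilon)W]$, all $\tau_i$ are integers, and the network and its data have polynomial size and magnitude.

For $\alpha<1$, add $n'$ nodes of type 1, where $\lceil\alpha(n+n')\rceil=n$. Such an $n'\le n/\alpha$ exists, because the ceiling increases by at most one per added node. Give the new nodes influence factor $W$ and thresholds that are multiples of $W$ exceeding the budget plus $W(n+n')$. Keep all old thresholds and influence factors. No new node can become active within the budget, so all $n$ original nodes must become active without their help. □

Some nodes in the full-adoption construction have threshold zero. Repeatedly propagating their influence and deleting them gives an equivalent instance on an $H$-network with $d_i\le b_i\le\deg(i)d_i$, the normalization used by Günneç et al. (2020a).

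**Corollary 1.** *The LCIP with equal influence and $\alpha=1$ is strongly NP-complete on complete tripartite graphs, on unions of two overlapping cliques, on threshold graphs, and on bipartite chain graphs. In particular, it is strongly NP-complete on cographs and on unit interval graphs.*

*Proof.* Apply Theorem 1 to the following reduced type graphs, respectively: the loopless triangle; the three-vertex path with three loops; the three-vertex path with loops at its center and one end; and the loopless four-vertex path. A union of two overlapping cliques is both a cograph and a unit interval graph. □

**Corollary 2.** *Fix a graph $F$. On graphs with no induced copy of $F$, the LCIP with equal influence and $\alpha=1$ is polynomially solvable if $F$ is an induced subgraph of the three-vertex path, and strongly NP-complete otherwise.*

*Proof.* In the first case every component is a clique, and Theorem 3 below applies to each component.

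In the second case we use Corollary 1. If $F$ contains a triangle, bipartite chain graphs exclude it. If $F$ has three independent vertices, unions of two cliques exclude it. If $F$ contains an induced edge plus an isolated vertex, complete tripartite graphs exclude it. Otherwise, $F$ is complete multipartite with at most two parts, each of size at most two. The only remaining possibility is the four-cycle, which unit interval graphs exclude. □

### 2.5. Complete Bipartite Graphs with Pendant Leaves

Stars are tractable, and so are complete bipartite graphs by Section 3. Their combination is not.

**Theorem 2.** *The LCIP with equal influence and $\alpha=1$ is strongly NP-complete on graphs obtained from a complete bipartite graph by attaching leaves.*

*Proof.* Take a 3-SAT formula, and number its literal occurrences $1,\dots,J$. Build the frame for two adjacent loopless types, with every $S_j=\{1,2\}$ and $M=q+1$. The type matrix is nonsingular, so Claim 3 applies. The frame is a complete bipartite graph $K_{N,N}$, and $\theta_1(j)=\theta_2(j)=:\theta(j)$.

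In a standard list, period $j$ determines a bit $x_j$. Its type 1 node has load $\theta(j)+x_j$, and its type 2 node has load $\theta(j)+1-x_j$. Give each free node a set $Y_i$ of allowed loads:

- For each occurrence $j$, one type 1 node allows $\theta(j)$ and $\theta(j')+1$, where $j'$ is the cyclically next occurrence of the same variable.
- For each clause, one type 2 node allows $\theta(j)$ for its positive occurrences $j$ and $\theta(j)+1$ for its negative occurrences $j$.
- The remaining type 2 free nodes allow every load.

If a standard list has only allowed loads, then $x_j=1$ implies $x_{j'}=1$. The bits thus define a truth assignment, and the clause nodes show that it satisfies the formula. Conversely, take a satisfying assignment and set the bits accordingly. Put the type 1 node of occurrence $j$ in period $j$ if its variable is false, and in period $j'$ otherwise. Put each clause node at a true literal of its clause. All loads are then allowed.

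Let $Z=\sum_j\big(\theta(j)^2+(\theta(j)+1)^2\big)$. For $y\in\{0,\dots,N\}$, define
$$\varphi_i(y)=\begin{cases}y^2+\mathbf 1[y\notin Y_i]&\text{for a free node},\\ (Z+1)\,|y-\text{target load of }i|&\text{for a block node}.\end{cases}$$
If $\sum_i\varphi_i(y_i)\le Z$, every block node has its target load. By Claim 3, the squared loads of the free nodes then sum to exactly $Z$. Hence some list has $\sum_i\varphi_i(y_i)\le Z$ if and only if the formula is satisfiable.

Every $\varphi_i$ is convex on the integers, since $y^2$ has second difference $2$ and an indicator has second difference at least $-2$. Thus
$$\psi_i(y)=\varphi_i(y)-\varphi_i(0)+(Z+2)y$$
has increments $1\le a_{i1}\le\dots\le a_{iN}$. Because $\sum_i y_i=N^2$, replacing $\varphi$ by $\psi$ changes the objective by a known constant.

Attach $N$ leaves to each frame node $i$. Its $t$-th leaf has threshold and influence factor $a_{it}$. Set $d_i=a_{iN}$ and $b_i=Nd_i$.

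Consider an activation order in which $y$ frame neighbors of $i$ follow it and $u$ of its leaves precede it. By (1), node $i$ and its leaves cost at least
$$a_{i1}+\dots+a_{iu}+a_{iN}(y-u)^+\ \ge\ \psi_i(y).$$
Equality is attained by putting its $y$ cheapest leaves before it and its other leaves after it. The LCIP optimum is therefore the minimum of $\sum_i\psi_i(y_i)$ over lists of the frame. All numbers are polynomially bounded. □

## 3. LCIP on Networks with Two Types

We now show that the condition on $H$ in Theorem 1 is sharp. Consider two types with $n_1$ and $n_2$ nodes and any type matrix $A$. This includes complete graphs, complete bipartite graphs, and complete split graphs. Let $K=\lceil\alpha n\rceil$.

### 3.1. Requirements and Stalled Cascades

Paying node $i$ the amount $d_i(\tau_i-u_i)$, where $0\le u_i\le\tau_i$, makes it activate once it has at least $u_i$ active neighbors. Call $u_i$ its *requirement*.

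Let $0=t_0<\dots<t_m$ be the distinct numbers among $0,1,\dots,n$ and the $\tau_i$, so that $m\le2n$. Rounding a requirement up to the next grid point $t_s$ does not change the cascade or increase the payment. We therefore use only requirements on this grid. Let $N_c(t)$ count the nodes of type $c$ with requirement at most $t$.

The following is a two-type version of the fixed-point criterion of Granovetter (1978).

**Claim 5.** *At least $K$ nodes become active if and only if every integer vector $z$ with $0\le z_c\le n_c$ and $z_1+z_2<K$ satisfies*
$$N_1((Az)_1)\ge z_1+1\quad\text{or}\quad N_2((Az)_2)\ge z_2+1. \tag{8}$$

*Proof.* If the active nodes are counted by $z$, an inactive node of type $c$ has $(Az)_c$ active neighbors.

Suppose (8) fails at some $z$ with $z_1+z_2<K$. By induction over the cascade, every active node of type $c$ has requirement at most $(Az)_c$, and so at most $z_c$ such nodes are active. Fewer than $K$ nodes ever activate.

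Conversely, let $z$ count the active nodes at the end. Every node of type $c$ with requirement at most $(Az)_c$ is active, so (8) fails at $z$. If the stated condition holds, then $z_1+z_2\ge K$. □

### 3.2. The Cost of Lowering Requirements

Fix a type $c$, and number its nodes so that $d_1\le\dots\le d_{n_c}$. Let $a_{is}=1$ if $\tau_i\le t_s$, and $a_{is}=0$ otherwise.

A *table* is an integer array $h(i,s)$, for $0\le i\le n_c$ and $0\le s\le m$, such that
$$0\le h(i,s)\le i,\qquad h(i,s-1)\le h(i,s),\qquad h(i-1,s)+a_{is}\le h(i,s) \tag{9}$$
whenever the indices are in range. Its cost is
$$\operatorname{cost}_c(h)=\sum_{i=1}^{n_c}d_i\sum_{s=0}^{m-1}(t_{s+1}-t_s)\big(h(i,s)-h(i-1,s)-a_{is}\big). \tag{10}$$

The intended meaning of $h(i,s)$ is the number of nodes among the first $i$ with requirement at most $t_s$. Not every table has this form, because $h(i,s)-h(i-1,s)$ need not be monotone in $s$. The next claim shows that sorting by influence factor makes the extra tables harmless.

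**Claim 6.** *Every choice of requirements for type $c$ gives a table with $h(n_c,s)=N_c(t_s)$ whose cost equals the payment. Conversely, every table gives requirements with $N_c(t_s)=h(n_c,s)$ whose payment is at most the cost of the table.*

*Proof.* For the first statement, put $h(i,s)=|\{j\le i:u_j\le t_s\}|$. Then (9) holds, and the inner sum in (10) equals $\tau_i-u_i$.

For the converse, $a_{im}=1$ forces $h(i,m)=i$. So row $i$ describes a multiset $U_i$ of $i$ grid points, of which $h(i,s)$ are at most $t_s$. By the last inequality in (9), the $r$-th smallest element of $U_i$ is at most the $r$-th smallest element of the multiset $U_{i-1}\cup\{\tau_i\}$, for every $r$. The sums of these two multisets differ by exactly the inner sum in (10).

Suppose nodes $1,\dots,i-1$ currently have requirements $U_{i-1}$. Add node $i$ with requirement $\tau_i$. Match the current requirements to $U_i$ in sorted order, and lower each to its matched value. Every node involved has influence factor at most $d_i$, so the additional payment is at most term $i$ of (10). After $n_c$ steps, the requirements form the multiset $U_{n_c}$. □

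### 3.3. Totally Unimodular Formulation

For each type $c$, each $1\le r\le i\le n_c$, and each $0\le s\le m$, let the binary variable $x^c_{isr}$ indicate that $h_c(i,s)\ge r$. Thus $h_c(i,s)=\sum_{r=1}^i x^c_{isr}$. For all $i\ge0$, treat $x^c_{i,s,0}=1$ and $x^c_{i,s,i+1}=0$ as constants. For an integer $0\le t\le n$, let $\sigma(t)$ be its index on the grid.

The formulation is
$$\min\ \operatorname{cost}_1(h_1)+\operatorname{cost}_2(h_2) \tag{11}$$
subject to the following constraints. For all variable indices, with $s\ge1$ in the second inequality,
$$x^c_{i,s,r+1}\le x^c_{isr},\qquad x^c_{i,s-1,r}\le x^c_{isr},\qquad x^c_{i-1,\,s,\,r-a^c_{is}}\le x^c_{isr}, \tag{12}$$
where $a^c_{is}$ is $a_{is}$ for type $c$. For every $z$ as in Claim 5,
$$x^1_{n_1,\,\sigma((Az)_1),\,z_1+1}+x^2_{n_2,\,\sigma((Az)_2),\,z_2+1}\ge1. \tag{13}$$
Finally,
$$x^c_{isr}\in\{0,1\}. \tag{14}$$

**Theorem 3.** *On networks with at most two types, and for every $\alpha$, (11)–(14) is an exact formulation of the LCIP with equal influence. It has $O(n^3)$ variables and constraints, and its constraint matrix is totally unimodular. It can be solved by one minimum cut computation.*

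*Proof.* The first inequality in (12) makes $x^c$ the unary encoding of $h_c$. The other two are then equivalent to (9). Constraint (13) is (8), with $N_c$ read from the last row of $h_c$. Claims 5 and 6 show that the optimal values agree, and the proof of Claim 6 recovers optimal payments. The size bound follows from $m\le2n$.

Move all constants to the right-hand side, and negate the columns of type 2. Every row now has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. The matrix is a submatrix of the transposed node–arc incidence matrix of a digraph, so it is totally unimodular.

Finally, substitute $1-x$ for each variable of type 2. Every nontrivial constraint either fixes a variable or says that one binary variable is at most another. The objective is affine. This is a minimum-weight closure problem, which reduces to one minimum cut (Picard 1976). □

**Corollary 3.** *Fix a reduced type graph $H$. The LCIP with equal influence on $H$-networks is polynomially solvable, for arbitrary $\alpha$, if every component of $H$ has at most two types. Otherwise, it is strongly NP-complete for every fixed rational $\alpha\in(0,1]$.*

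*Proof.* In the first case, the network is a disjoint union of networks with at most two types. Apply Theorem 3 to each part for every possible number of adopters. A dynamic program over the parts then distributes the required number of adopters at least cost. The second case is Theorem 1. □

### 3.4. Special Case of Few Influence Factors

Theorem 1 allows the influence factors to be arbitrarily close together. Unless P = NP, it cannot hold with a bounded number of distinct values.

**Proposition 1.** *With $k$ types and $f$ distinct influence factors, the LCIP with equal influence is solvable in time $n^{O(kf)}$ for every $\alpha$.*

*Proof.* As in (1), we seek a sequence of $K$ distinct nodes minimizing $\sum_i d_i(\tau_i-x_i)^+$, where $x_i$ counts the earlier neighbors of $i$ in the sequence. Divide the nodes into at most $kf$ classes by type and influence factor.

Along the positions occupied by one class, the number of earlier neighbors is nondecreasing. If $\tau_i\le\tau_j$ and $x\le x'$, convexity gives
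$$(\tau_i-x)^++(\tau_j-x')^+\le(\tau_j-x)^++(\tau_i-x')^+ .$$
So some optimal sequence uses the smallest thresholds of each class, in increasing order. The cost of appending the next node of a class depends only on how many nodes of each class have been used. The problem is thus a shortest path problem on at most $(n+1)^{kf}$ states. □

## 4. Conclusions

For equal influence, we have classified the LCIP on every fixed pattern of node types. Two types admit a TU formulation, even with partial adoption. Every connected reduced pattern with three or more types is strongly NP-complete. Unless P = NP, none of these patterns admits an exact polynomial algorithm or an exact linear programming formulation constructible in polynomial time.

The positive result is also sharp in two other directions. Attaching leaves makes it fail, by Theorem 2. So does allowing unequal influence, because the hard stars of Günneç et al. (2020a) have only two types.

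Our reductions concern exact optimization. We leave open whether the LCIP has a polynomial-time approximation scheme for every fixed number of types.
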